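# A Kaczmarz-preconditioned Conjugate Gradient algorithm: accelerated least squares from one shuffle of the rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an algorithm for inconsistent, rank-deficient least squares problems whose $m\times n$ matrix is available only row by row. A forward and a backward averaged Kaczmarz sweep form a fixed preconditioner for the Conjugate Gradient method. The algorithm works with five $n$-vectors, needs no spectral information and, in exact arithmetic, converges for every order of the rows. Let $\rho$ be the largest row norm and $\sigma_r$ the smallest nonzero singular value. If the rows are shuffled once, then with high probability, and for all right hand sides simultaneously, $O\big((1+\sqrt{\ln n}\,\rho/\sigma_r)\ln(2/\varepsilon)\big)$ passes reduce the error in the residual by the factor $\varepsilon$. Up to $\sqrt{\ln n}$, this is the rate of the accelerated methods that draw a new random row at every step. For the fan-beam matrix of an $N\times N$ image, with at least $C_0N\ln N$ sources and comparably many detectors, the rate is independent of $N$. On the same matrix, CG and the earlier Kaczmarz–CG hybrid need a power of $N$ iterations in the worst case.

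**MS Classification:** 65F08, 65F10, 65F20, 65R32

**Key words and phrases:** Kaczmarz algorithm, Conjugate Gradient method, inconsistent least squares problems, single shuffle, fan-beam tomography

## 1 Introduction

Algebraic image reconstruction leads to the problem
$$\|Ax-b\|=\min!\tag{1}$$
where the $m\times n$ matrix $A\ne0$ has a row $A_i$ for each ray and a column for each pixel. Noise makes the system inconsistent, and $A$ may be rank-deficient. In large applications $A$ is not stored, and its rows are generated when needed. The cost of a method is then its number of *passes*, in each of which every row is generated once. A pass can be used in two ways.

**Example 1: a product.** Start with $w=0$ and set $w=w+\langle A_i,d\rangle A_i$ for $i=1,\dots,m$. This gives $A^TAd$.

**Example 2: a Kaczmarz sweep.** Set $x=x+\tau_i(b_i-\langle A_i,x\rangle)A_i$ for $i=1,\dots,m$, with step sizes $\tau_i>0$.

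Products drive the Conjugate Gradient (CG) method, which solves (1) but changes its approximation only once per pass. A sweep changes it $m$ times and is often much more effective in tomography. For inconsistent data, however, repeated sweeps do not in general solve (1).

The Extended Kaczmarz algorithm [13] corrects this by using the columns of $A$, which are expensive to obtain from a row generator. Popa [14] therefore replaced its column step by a CG step. The resulting hybrid uses rows only, but its error estimate is governed by the slower of its two components. We ask whether the two methods can be combined so that their gains multiply. That is, we want a number of passes close to the *square root* of the number of sweeps used by the randomized Kaczmarz method on a consistent system.

We show that this is possible for every matrix, after a single shuffle of the rows. Section 2 recalls the earlier algorithms. In section 3 we construct the new one and prove its convergence for every order. Section 4 contains the main result, Theorem 2, and the resulting rate. It also gives a variant with forward passes only, and a lower bound for a natural class of row methods. Section 5 treats the fan-beam pixel matrix of [14] under a sampling condition. Arithmetic is exact throughout.

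## 2 The Kaczmarz, CG and hybrid algorithms

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $A$, let $\rho=\max_i\|A_i\|$, and let $x_{LS}$ be the minimal norm solution of (1). We write $N(A)$ and $R(A^T)$ for the null space and the row space, $P_S$ for the orthogonal projection onto $S$, and $\preceq$ for the order of symmetric matrices. The error of an approximation $x^k$ is
$$e^k=x^k-\big(P_{N(A)}x^0+x_{LS}\big).$$

As in [14], GCG denotes the CG method for the normal equations. For $x^0=0$ its $k$-th iterate lies in
$$\mathcal K_k=\operatorname{span}\{A^Tb,\dots,(A^TA)^{k-1}A^Tb\}.$$

The hybrid KECG of [14] applies GCG to $A^Ty=0$ with $y^0=b$. After the $k$-th step it performs a Kaczmarz sweep, with $\tau_i=\|A_i\|^{-2}$ and right hand side $b-y^k$. By the minimization property of GCG, $b-y^k=Az^k$, where $z^k$ minimizes $\|A^T(b-Az)\|$ over $\mathcal K_k$. Thus
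$$x^k=Qx^{k-1}+(I-Q)z^k,\qquad\|Q\|\le1,\tag{2}$$
where $Q$ is the iteration matrix of the sweep.

The table lists the orders of the known bounds for the number of passes that reduce the error by a constant factor.

| Method | Access to the rows | Passes |
|---|---|---|
| GCG (the bound for KECG is no better) | any fixed order | $\sigma_1/\sigma_r$ |
| Randomized Kaczmarz [16] (consistent case); variance reduction [7] | new random row at each step | $1+\rho^2/\sigma_r^2$ |
| Their accelerated versions [8, 2], with momentum set from $\sigma_r$ | new random row at each step | $1+\rho/\sigma_r$ |
| Shuffled variance reduction [9] | one shuffle | $m\rho^2/\sigma_r^2$ or more |
| Theorem 3 below | one shuffle | $1+\sqrt{\ln n}\,\rho/\sigma_r$ |

We always have $\rho\le\sigma_1$, and $\sigma_1/\rho$ can be as large as $\sqrt m$.

The recent row-only methods of Xie, Qi and Han [18] also use random sampling. The recent analyses [6, 19] of cyclic sweeps concern consistent systems. The closest result for one shuffle is due to Shamir [15]. It covers least squares problems so well conditioned that all stochastic steps of the entire run fit into one pass.

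The difficulty beyond that range is that, from the second pass on, the iterate depends on the order being reused. To our knowledge, the accelerated rate has not been obtained before for general problems (1) with a single reused order.

## 3 The Kaczmarz-preconditioned CG algorithm

Fix a permutation $\pi$ of the rows and a relaxation parameter $\omega\in(0,1]$, and put $\tau=\omega/\rho^2$. The following procedure defines a linear map $M$.

**Procedure $v=Mg$.** Set $v=g$. Perform the loop below for the order $\pi$, and then for the reverse order.

> $u=0$
> for $t=1:m$
> $\quad$ generate the $t$-th row $a$ of the current order
> $\quad\theta=t/(m+1),\quad c=\tau\langle a,u+\theta g\rangle$
> $\quad u=u-ca,\quad v=v-(1-\theta)ca$
> endfor

Each step touches only the positions where $a$ is nonzero.

**Algorithm KPCG.** Let $x^0\in\mathbb R^n$, $g^0=A^T(b-Ax^0)$ and $d^0=v^0=Mg^0$. For $k=0,1,\dots$, as long as $g^k\ne0$, do
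$$\begin{aligned}
w&=A^TAd^k,&\alpha_k&=\langle g^k,v^k\rangle/\langle d^k,w\rangle,\\
x^{k+1}&=x^k+\alpha_kd^k,&g^{k+1}&=g^k-\alpha_kw,\\
v^{k+1}&=Mg^{k+1},&d^{k+1}&=v^{k+1}+\frac{\langle g^{k+1},v^{k+1}\rangle}{\langle g^k,v^k\rangle}\,d^k.
\end{aligned}$$

An iteration takes three passes. Since $u$ and $w$ can share storage, five $n$-vectors suffice besides $b$ and $\pi$.

For the analysis put
$$V_t=\tau A_{\pi(t)}A_{\pi(t)}^T,\qquad W=\sum_{t=1}^mV_t=\tau A^TA,$$
so that $0\preceq V_t\preceq\omega I$. For $0\le s\le t\le m$ and $0\le T\le m$ define
$$\Phi_{t,s}=(I-V_t)\cdots(I-V_{s+1}),\qquad\Phi_{s,t}=\Phi_{t,s}^T,\qquad B_T=\sum_{0\le s\le t\le T}\Phi_{t,s},$$
where $\Phi_{t,t}=I$.

**Lemma 1** *Let $z_0=g_0$ and $z_t=(I-V_t)z_{t-1}+g_t$, with arbitrary vectors $g_t$. Then*
$$\sum_{s,t=0}^T\langle\Phi_{t,s}g_s,g_t\rangle\ \ge\ \|z_T\|^2+\sum_{t=1}^T\langle V_tz_{t-1},z_{t-1}\rangle.\tag{3}$$
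*In particular, the block matrix $(\Phi_{t,s})$ is positive semidefinite.*

**Proof.** Since $z_t=\sum_{s\le t}\Phi_{t,s}g_s$, the left side equals
$$\sum_{t=0}^T\big(2\langle z_t,g_t\rangle-\|g_t\|^2\big)=\sum_{t=0}^T\big(\|z_t\|^2-\|z_t-g_t\|^2\big)=\|z_T\|^2+\sum_{t=1}^T\langle(2V_t-V_t^2)z_{t-1},z_{t-1}\rangle.$$
It remains to use $V_t^2\preceq V_t$. ∎

**Lemma 2** *For every order,*
$$M=\frac1{(m+1)^2}\sum_{s,t=0}^m\Phi_{t,s}\qquad\text{and}\qquad(I+W)^{-1}\preceq M\preceq I.\tag{4}$$

**Proof.** Take $g_t=g$ in Lemma 1, and let $u_t,c_t$ be the values computed at step $t$ of the forward loop. By induction, $z_t=(m+1)u_t+(t+1)g$. Hence
$$B_mg=\sum_{t=0}^mz_t=\frac{(m+1)(m+2)}2\,g-(m+1)\sum_{t=1}^m(m+1-t)c_tA_{\pi(t)}.$$
The backward loop gives the corresponding formula for $B_m^Tg$. Adding the two, we get $(m+1)^2M=B_m+B_m^T-(m+1)I$, which is the identity in (4). As $\|\Phi_{t,s}\|\le1$, it implies $M\preceq I$.

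Summing the recursion for $z_t$ gives
$$(m+1)g=z_m+\sum_{t=1}^mV_tz_{t-1}.$$
Take the scalar product with $y=(I+W)^{-1}g$. By the Cauchy–Schwarz inequality and (3),
$$\langle g,y\rangle\le\langle Mg,g\rangle^{1/2}\langle(I+W)y,y\rangle^{1/2}=\langle Mg,g\rangle^{1/2}\langle g,y\rangle^{1/2}.$$
This is the lower bound in (4). ∎

**Theorem 1** *For every $A\neq0$, $b$, $x^0$, $\pi$ and $\omega\in(0,1]$, the algorithm KPCG reaches $P_{N(A)}x^0+x_{LS}$ in at most $r$ iterations.*

**Proof.** By Lemma 2, $M$ is symmetric and positive definite. Every $I-V_t$ leaves $R(A^T)$ invariant, and so does $M$. Therefore $g^k$, $d^k$ and $e^k$ belong to $R(A^T)$. On this $r$-dimensional space $A^TA$ is positive definite, and KPCG is the usual preconditioned CG method. ∎

After termination we keep $x^k$ constant. We shall use the minimization property of preconditioned CG (see [5]): for every polynomial $P$ of degree at most $k$ with $P(0)=1$,
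$$\|Ae^k\|\le\|A\,P(MW)e^0\|.\tag{5}$$

**Remark 1** Symmetric sweeps were used as CG preconditioners by Björck and Elfving [3]. Their row version requires consistent data, and their least squares version sweeps the columns. The recursion $z_t=(I-V_t)z_{t-1}+g$, with independent samples, is the inverse Hessian estimator of Agarwal, Bullins and Hazan [1], and it also underlies [7]. Averaging of iterates is due to Polyak and Ruppert (see [12]). The positivity in Lemma 1 is familiar from the dilation theory of contractions. Here these ingredients produce one fixed matrix, which can be bounded on all vectors at once.

## 4 The convergence rate after one shuffle

From now on $\pi$ is uniformly random and is drawn only once. Fix $\eta\in(0,1)$ and put
$$\ell=\ln(4n/\eta)>1,\qquad\lambda=1+\omega\ell.$$
The next lemma is a form of Tropp's Chernoff inequality for adapted sequences [17]. We recall its proof.

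**Lemma 3** *Let $Y_1,Y_2,\dots$ be a finite adapted sequence of symmetric $n\times n$ matrices with $0\preceq Y_s\preceq\beta I$, where $\beta>0$ is a constant. Let $\bar Y_s$ be the conditional mean of $Y_s$ given the past. With probability at least $1-\eta/4$, for all $t$,*
$$\sum_{s\le t}\bar Y_s\preceq2\sum_{s\le t}Y_s+2\beta\ell I.$$

**Proof.** We may take $\beta=1$. On $[0,1]$ we have $e^{-y}\le1-y/2$. By operator monotonicity of the logarithm, $\log\mathbb E_{s-1}e^{-Y_s}\preceq-\bar Y_s/2$.

Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{S+X}\le\operatorname{tr}\exp(S+\log\mathbb Ee^X)$ for fixed symmetric $S$ and random symmetric $X$. Hence $\operatorname{tr}\exp\sum_{s\le t}(\bar Y_s/2-Y_s)$ is a positive supermartingale starting at $n$. The probability that it ever exceeds $4n/\eta=e^\ell$ is at most $\eta/4$. ∎

The following estimate is the main step. Inequality (3) bounds the energy removed by a sweep in terms of the sum of its iterates. For a random order, that sum is in turn bounded by the square root of the energy.

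**Lemma 4** *Let $G=(I+W)^{1/2}/(m+1)$ and $T=\lfloor m/2\rfloor$. With probability at least $1-\eta/2$,*
$$\|GB_tG\|\le25\lambda,\qquad t=0,\dots,T.\tag{6}$$

**Proof.** Put $U=V_{T+1}+\dots+V_m$. We first compare $U$ with $W$.

Reveal $\pi(m),\pi(m-1),\dots,\pi(T+1)$ in this order. For $t>T$, the conditional mean of $V_t$ is
$$\frac{V_1+\dots+V_t}{t}\succeq\frac{W-U}{m}.$$
There are at least $m/2$ such indices. Outside an event of probability $\eta/4$, Lemma 3 gives $(W-U)/2\preceq2U+2\omega\ell I$. Consequently
$$I+W\preceq5U+4\lambda I.\tag{7}$$

Now define
$$Z_0=G,\qquad Z_t=(I-V_t)Z_{t-1}+G,\qquad F_t=GB_tG=G\sum_{s=0}^tZ_s.$$
Lemma 1, applied with all $g_s$ equal to $Gy$ for arbitrary $y$, shows that
$$Z_t^TZ_t+\sum_{s=1}^tZ_{s-1}^TV_sZ_{s-1}\preceq F_t+F_t^T.\tag{8}$$

Let $K=50\lambda$. For $1\le s\le T$ put
$$Y_s=\begin{cases}Z_{s-1}^TV_sZ_{s-1},&\|Z_{s-1}\|^2\le K,\\0,&\text{otherwise.}\end{cases}$$
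This time reveal $\pi(1),\pi(2),\dots$. The matrix $G$ is deterministic, so $Z_{s-1}$ is known before step $s$. Also $0\preceq Y_s\preceq\omega KI$. The conditional mean of $V_s$ is
$$\frac{V_s+\dots+V_m}{m-s+1}\succeq\frac Um.\tag{9}$$
The inequality in (9) holds for every outcome, although $U$ is not yet known at step $s$. We discard a second event of probability at most $\eta/4$, on which the conclusion of Lemma 3 fails for $(Y_s)$. The rest of the argument is deterministic.

We prove $\|F_t\|\le K/2$ by induction. It holds for $t=0$, because
$$\|G\|^2\le\frac{1+m\omega}{(m+1)^2}\le\frac12.$$
Let $1\le t\le T$ and suppose it holds for all smaller indices. By (8), $\|Z_s\|^2\le K$ for $s<t$, so none of $Y_1,\dots,Y_t$ is truncated. Since $Y_t\preceq Z_{t-1}^TZ_{t-1}$, inequality (8) at the index $t-1$ also gives $\sum_{s\le t}Y_s\preceq KI$. From (9) and Lemma 3,
$$\frac1m\sum_{s=0}^{t-1}Z_s^TUZ_s\preceq(2K+2\omega\ell K)I=2K\lambda I.$$
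Using (7) and $t\le m/2$, we obtain
$$\frac1m\sum_{s=0}^{t-1}Z_s^T(I+W)Z_s\preceq(10K\lambda+2K\lambda)I=12K\lambda I.$$
For a unit vector $y$, the Cauchy–Schwarz inequality now gives
$$\|F_{t-1}y\|\le\frac1m\sum_{s=0}^{t-1}\|(I+W)^{1/2}Z_sy\|\le\sqrt{6K\lambda}<18\lambda.$$
Finally,
$$\|GZ_t\|\le\|G\|\big(\sqrt K+\|G\|\big)\le5\sqrt\lambda+\tfrac12\le6\lambda.$$
Thus $\|F_t\|\le24\lambda<K/2$, which completes the induction. ∎

**Theorem 2** *For every $A\ne0$ and $\omega\in(0,1]$, with probability at least $1-\eta$ over the choice of $\pi$,*
$$(I+\tau A^TA)^{-1}\preceq M\preceq200(1+\omega\ell)\,(I+\tau A^TA)^{-1}.\tag{10}$$

**Proof.** The lower bound is in Lemma 2. For the upper bound, split $\{0,\dots,m\}$ into $J=\{0,\dots,T\}$ and $J'=\{T+1,\dots,m\}$, and write $E_J=\sum_{s,t\in J}\Phi_{t,s}$. Since $(\Phi_{t,s})$ is positive semidefinite,
$$(m+1)^2M\preceq2E_J+2E_{J'}.$$
We have $E_J\preceq B_T+B_T^T$. By Lemma 4, with probability at least $1-\eta/2$,
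$$E_J\preceq50\lambda(m+1)^2(I+W)^{-1}.$$
The matrix $E_{J'}$ is formed from $V_{T+2},\dots,V_m$. These have the same joint law as $V_1,\dots,V_{m-T-1}$, and $m-T-1\le T$. Hence $E_{J'}$ satisfies the same bound with probability at least $1-\eta/2$. A union bound gives (10). ∎

The event (10) involves neither $b$ nor the iterates. The order can therefore be reused indefinitely.

**Theorem 3** *Let $\omega=1/\ell$, and put*
$$\chi_j=\big(1+\ell\rho^2/\sigma_{r-j}^2\big)^{1/2}\quad(0\le j<r),\qquad\chi=\chi_0.$$
*With probability at least $1-\eta$ over $\pi$, the algorithm KPCG satisfies, for all $b$, $x^0$ and $k$,*
$$\|Ae^k\|\le2\exp\Big(-\frac k{10\chi}\Big)\|Ae^0\|.\tag{11}$$
*On the same event,*
$$\|Ae^k\|\le2(400\chi^2)^j\exp\Big(-\frac{k-j}{10\chi_j}\Big)\|Ae^0\|\qquad(0\le j<r,\ j\le k),\tag{12}$$
$$\|Ae^k\|^2\le\frac{400}{(2k+1)^2}\big(\|Ae^0\|^2+\ell\rho^2\|e^0\|^2\big).\tag{13}$$

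**Proof.** Let $\mu_1\ge\dots\ge\mu_r$ be the nonzero eigenvalues of $MW$. They are also those of $W^{1/2}MW^{1/2}$. By (10) and the minimax principle,
$$\mu_1\le400,\qquad\mu_{r-j}\ge\frac{\tau\sigma_{r-j}^2}{1+\tau\sigma_{r-j}^2}=\chi_j^{-2}.$$
By (5), $\|Ae^k\|\le\max_i|P(\mu_i)|\,\|Ae^0\|$.

Take for $P$ the product of $\prod_{i>r-j}(1-t/\mu_i)$ and the Chebyshev polynomial of degree $k-j$ for $[\chi_j^{-2},400]$, normalized to $1$ at zero. On that interval each linear factor has modulus at most $400\chi^2$. The Chebyshev factor has modulus at most $2\exp(-(k-j)/(10\chi_j))$. This proves (12), and (11) is the case $j=0$.

For (13), define $P$ by
$$P(400s^2)=\frac{(-1)^kT_{2k+1}(s)}{(2k+1)s},$$
where $T_{2k+1}$ is the Chebyshev polynomial. Then $P(0)=1$ and $tP(t)^2\le400/(2k+1)^2$ on $[0,400]$. Hence
$$\tau\|Ae^k\|^2\le\frac{400}{(2k+1)^2}\langle M^{-1}e^0,e^0\rangle.$$
We conclude by $M^{-1}\preceq I+W$ and $1/\tau=\ell\rho^2$. ∎

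By (12), a few very small singular values affect the iteration count only logarithmically. Estimate (13) does not involve $\sigma_r$ at all. The same run satisfies all three bounds.

**Remark 2** The maximum $\rho^2$ can be replaced by the mean $\|A\|_F^2/m$. Replace each equation with $A_i\ne0$ by $c_i=\lceil m\|A_i\|^2/\|A\|_F^2\rceil$ copies, scaled by $c_i^{-1/2}$, before shuffling. This preserves the normal equations and produces at most $2m$ rows.

**Remark 3** The proofs never use that $V_t$ has rank one. They remain valid if fixed blocks of rows are shuffled and each block is processed simultaneously. Then $m$ is the number of blocks and $\rho$ is their largest spectral norm. Tikhonov regularization is included by appending the penalty rows to $A$.

If the rows arrive in a stream, the backward pass may be unavailable. It can be avoided at the price of logarithmic factors and knowledge of $\chi$.

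**Theorem 4** *Suppose that $\chi$ is known. There is an algorithm with $O(n)$ working storage that uses only forward passes in the order $\pi$ and has the following property. With probability at least $1-\eta$, for all $b$, $x^0$ and $\varepsilon\in(0,1)$, it reduces $\|Ae\|$ by the factor $\varepsilon$ in $O\big(\chi\ln(2\chi)\ln(2\chi/\varepsilon)\big)$ passes.*

**Proof.** Let $\omega=1/\ell$, $T=\lfloor m/2\rfloor$ and $B=B_T/(T+1)^2$. The recursion of Lemma 1 gives $Bg$ in one forward pass. Put
$$X=(I+W)^{1/2}B(I+W)^{1/2},\qquad\|y\|_*=\|(I+W)^{1/2}y\|.$$
Lemma 2, applied to $V_1,\dots,V_T$, gives $X+X^T\succeq I$. Lemma 4 gives $\|X\|\le200$. For $\theta=1/80000$ it follows that $\|I-\theta X\|^2\le1-\theta/2$.

Starting at $v=0$, perform $j$ steps of $v\leftarrow v+\theta B(g-(I+W)v)$. They take $2j$ passes and produce $Sg$, where
$$\|I-S(I+W)\|_*\le e^{-\theta j/4}.$$
Consider $H=(I+W)^{-1}W$ and $\tilde H=SW$ on their invariant subspace $R(A^T)$. The matrix $H$ is self-adjoint for the scalar product of $\|\cdot\|_*$. Its spectrum lies in $[\nu,1]$, where $\nu=1/(2\chi^2)$. Also $\|\tilde H-H\|_*\le e^{-\theta j/4}$.

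Let $P$ be a Chebyshev polynomial for $[\nu,1]$, of degree $O(\chi)$, with $P(0)=1$ and $|P|\le1/4$ on that interval. On the ellipse through $0$ with foci $\nu$ and $1$ we have $|P|\le1$. The distance from this ellipse to $[\nu,1]$ is $\nu$. Once $e^{-\theta j/4}\le\nu/2$, Cauchy's formula and the resolvent identity give
$$\|P(\tilde H)-P(H)\|_*=O\big(\nu^{-2}e^{-\theta j/4}\big).$$
Thus $\|P(\tilde H)\|_*\le1/2$ for some $j=O(\ln(2\chi))$.

Since $\tau SA^T(b-Ax)=-\tilde He$, the Chebyshev semi-iteration replaces $e$ by $P(\tilde H)e$ in $O(\chi j)$ passes. We repeat it, and conclude by $\tau\|Ae\|^2\le\|e\|_*^2\le\chi^2\tau\|Ae\|^2$. ∎

We next show that the linear dependence on $\rho/\sigma_r$ cannot be improved within a natural class. Call a method *local* if its approximations vanish outside a set of active unknowns, defined as follows. The set is initially empty. When a row is read which has $b_i\ne0$ or involves an active unknown, all its unknowns become active. Kaczmarz's method, GCG, KECG and KPCG are local when started at zero. The proof adapts the classical chain example (see [11]).

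**Theorem 5** *For every $L\ge3$ and integer $k\ge1$ there is a nonsingular system of order $n=9k$, with $\rho/\sigma_n\le L$, that has the following property. With probability at least $5/6$, the error $e$ of every local method after $k$ passes, each in the order $\pi$ or its reverse, satisfies*
$$\|Ae\|\ge L^{-1/2}\exp(-18k/L)\,\|Ae^0\|.$$

**Proof.** Put $a=1-\sqrt2/L\ge\exp(-2/L)$ and take the equations
$$x_1=1,\qquad x_i-ax_{i-1}=0\quad(2\le i\le n).$$
Then $\rho\le\sqrt2$, $\sigma_n\ge1-a$ and $\|Ae^0\|=1$. The unknowns become active successively, with $x_i$ activated by row $i$.

Divide the rows into $3k$ consecutive triples. Independently, with probability $2/3$, the positions of a triple in the shuffled list are not monotone. The three unknowns of such a triple cannot be activated in the same pass. So $x_n$ is active after $k$ passes only if there are at most $k-1$ such triples. By Chebyshev's inequality, this has probability at most $(2k/3)/(k+1)^2\le1/6$.

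Let $y_i=a^{n-i}$. If $x_n=0$, then $\langle y,b-Ax\rangle=a^{n-1}$. Since $\|y\|^2\le L$, the result follows. ∎

For accuracies $\varepsilon\le1/L$, the pass count given by (11) is therefore optimal among local methods up to a factor $O(\sqrt\ell)$.

## 5 The fan-beam reconstruction problem

We now consider the type of matrix used in the experiments of [14]. Divide $\Omega=[-\frac12,\frac12)^2$ into $n=N^2$ half-open square pixels. Fix $r_0>1$ and put $\gamma_*=\arcsin(1/r_0)$.

A point $(\beta,\gamma)$ of $\mathcal Y=[0,2\pi)\times(-\gamma_*,\gamma_*)$ represents the ray that leaves the source $r_0(\cos\beta,\sin\beta)$ at the angle $\gamma$ to the central ray. Divide $\mathcal Y$ into $p\times q$ equal cells. Their midpoints give $m=pq$ rays, from $p$ sources to $q$ detectors each. The entry $A_{ij}$ is the length of ray $i$ in pixel $j$.

We assume $4\le N\le p\le q\le2p$. Constants in this section, including those implied by $\lesssim$, depend only on $r_0$.

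Let $Df(\beta,\gamma)$ be the integral of $f$ along the ray. In terms of the Radon transform $\mathcal R$,
$$Df(\beta,\gamma)=\mathcal Rf(\vartheta,s),\qquad\vartheta=\beta+\gamma-\tfrac\pi2,\quad s=r_0\sin\gamma.$$
Here $d\beta\,d\gamma=\kappa(s)\,d\vartheta\,ds$, with $\kappa(s)=(r_0^2-s^2)^{-1/2}$.

Write $\|\cdot\|_t$ for Sobolev norms and $\|\cdot\|$ for $L^2$ norms. We use [10, Theorem II.5.1]: for every real $t$ and for $f$ supported in the unit disc,
$$\|\mathcal Rf\|_{L^2_\vartheta H_s^{t+1/2}}\asymp\|f\|_t.\tag{14}$$
In particular $\|Df\|\asymp\|f\|_{-1/2}$. For smooth $f$ we have $\partial_\vartheta\mathcal Rf=\mathcal R(x_1\partial_2f-x_2\partial_1f)$ and $\partial_s\mathcal Rf=\cos\vartheta\,\mathcal R\partial_1f+\sin\vartheta\,\mathcal R\partial_2f$. Therefore
$$\|\nabla^jDf\|\lesssim\|f\|_{j-1/2},\qquad j=0,1,2.\tag{15}$$

Let $\mathcal I$ replace a function on $\mathcal Y$ by its midpoint value in each cell. If $f$ is the pixel function with values $x_j$, extended by zero, then
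$$\|f\|=\|x\|/N,\qquad\|\mathcal IDf\|^2=\frac{4\pi\gamma_*}m\|Ax\|^2.\tag{16}$$

**Lemma 5** *Every pixel function $f$ satisfies*
$$\|Df\|\gtrsim\frac{\|f\|}{\sqrt N},\qquad\|\mathcal IDf-Df\|\lesssim\Big(\frac{\sqrt N\ln p}p+\frac1{\sqrt p}\Big)\|f\|.$$

**Proof.** Let $\|f\|=1$. As $f$ is constant on pixels, $\|f(\cdot+y)-f\|^2\lesssim N|y|$. Averaging over $|y|\le1/t$ gives
$$\int_{|\xi|\ge t}|\hat f|^2\lesssim N/t.\tag{17}$$
Hence half of the energy lies in a disc $|\xi|\lesssim N$, and the first assertion follows from (14).

For a smooth $g$ on a cell, bound the midpoint value of $g^2$ by the fundamental theorem of calculus in each variable. Summation over the cells gives
$$\|\mathcal Ig\|^2\lesssim\|g\|^2+p^{-2}\|\nabla g\|^2+p^{-2}\|g\|\,\|\nabla^2g\|.\tag{18}$$
The same argument for $g$ minus its cell mean, combined with Poincaré's inequality, gives
$$\|\mathcal Ig-g\|\lesssim p^{-1}\|\nabla g\|+p^{-2}\|\nabla^2g\|.\tag{19}$$

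Let $f_\delta$ be the convolution of $f$ with a standard even mollifier of radius $\delta\le1/p$. It is supported in the unit disc. The Fourier multiplier producing $f_{\delta/2}-f_\delta$ is $O(\min\{(\delta|\xi|)^2,(\delta|\xi|)^{-2}\})$. Summing (17) over dyadic annuli, we get
$$\|f_{\delta/2}-f_\delta\|_t\lesssim\sqrt N\,\delta^{1/2-t},\qquad t=-\tfrac12,\tfrac12,\tfrac32.\tag{20}$$
In the same way,
$$\|f_{1/p}\|_{1/2}\lesssim\sqrt{N\ln p},\qquad\|f_{1/p}\|_{3/2}\lesssim p\sqrt N,\qquad\|f-f_{1/p}\|_{-1/2}\lesssim\sqrt N/p.$$
By (15) and (19), $\|\mathcal IDf_{1/p}-Df\|\lesssim\sqrt{N\ln p}/p$. By (15), (18) and (20), $\|\mathcal ID(f_{\delta/2}-f_\delta)\|\lesssim\sqrt N/p$. After $O(\ln p)$ halvings we reach $\delta\le p^{-4}$, and it remains to estimate $\mathcal ID\phi$ for $\phi=f-f_\delta$.

The function $\phi$ vanishes at distance greater than $\delta$ from the grid lines, and $|\phi|\le2N$. Consider first a ray whose angle with both axes is at least $1/p$. It meets the support of $\phi$ in a set of length $O(Np\delta)$, so $|D\phi|\lesssim1/p$ on this ray.

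Each source has only $O(1)$ other rays. A nearly horizontal one stays, inside the unit disc, within $O(1/p)$ of the height of its source. Moreover, $|\phi|$ is at most twice the largest modulus of $f$ on the neighbouring pixels. On such a ray, therefore,
$$|D\phi|^2\lesssim N\|f\|^2_{L^2(\Sigma)},$$
where $\Sigma$ is a horizontal strip of width $O(1/N)$ around that height. Since $r_0>1$, each point of $\Omega$ belongs to $O(p/N)$ of these strips. Nearly vertical rays are treated in the same way. The sum of $|D\phi|^2$ over all these rays is $O(p)$. Multiplying by the cell area, we obtain $\|\mathcal ID\phi\|^2\lesssim1/p$. ∎

A large condition number does not by itself make CG slow, since the spectrum might be clustered. The next lemma excludes this.

**Lemma 6** *For every sufficiently small $t>0$, the compact operator $D:L^2(\Omega)\to L^2(\mathcal Y)$ has a singular value within $O(t^2)$ of $t$.*

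**Proof.** On $\Omega$ we have $D^*D=\mathcal R^*\kappa\mathcal R$, and $\mathcal R^*\mathcal R$ is the Fourier multiplier $4\pi/|\xi|$. Fix a smooth $\psi$ of unit norm supported in the unit disc. For large $\mu$ put
$$u(x)=\sqrt\mu\,\psi(\sqrt\mu\,x)\,e^{i\mu x_1}.$$
Then $\|u\|=1$, and $\hat u$ decays rapidly away from $\xi_0=(\mu,0)$ on the scale $\sqrt\mu$.

For $|\xi|\ge\mu/2$ we have $\big||\xi|^{-1}-\mu^{-1}\big|\le2|\xi-\xi_0|/\mu^2$. For $|\xi|<\mu/2$, the function $\hat u$ is uniformly smaller than any power of $1/\mu$, and $1/|\xi|$ is locally integrable. Hence
$$\|\mathcal R^*\mathcal Ru-4\pi u/\mu\|_{L^2(\Omega)}\lesssim\mu^{-3/2},\qquad\|u\|_{-1}\lesssim\mu^{-1}.$$

The function $\mathcal Ru$ is supported in $|s|\le\mu^{-1/2}$. Since $\kappa'(0)=0$, on this interval $\kappa-\kappa(0)$ agrees with a function of $C^1(\mathbb R)$ norm $O(\mu^{-1/2})$. Multiplication by that function has norm $O(\mu^{-1/2})$ on $H^{-1/2}$. Using the dual of (14) with index $0$, and then (14) with index $-1$, we get
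$$\|\mathcal R^*(\kappa-\kappa(0))\mathcal Ru\|_{L^2(\Omega)}\lesssim\mu^{-1/2}\|u\|_{-1}\lesssim\mu^{-3/2}.$$
Thus $D^*D$ has an eigenvalue within $O(\mu^{-3/2})$ of $4\pi/(r_0\mu)$. Choose $\mu$ so that the latter number equals $t^2$. ∎

**Theorem 6** *There are positive constants $C_0,N_0,c$, depending only on $r_0$, such that the following hold for $N\ge N_0$ and $C_0N\ln N\le p\le q\le2p$.*

*(a) The fan-beam matrix has rank $n$, with $\sigma_1/\sigma_n\lesssim\sqrt N$ and $\rho^2/\sigma_n^2\lesssim n/m$.*

*(b) Let $\omega=1/\ln(4n^2)$. With probability at least $1-1/n$ over one shuffle, KPCG satisfies, for all $b$, $x^0$ and $k$,*
$$\|Ae^k\|\le2\exp(-k/11)\|Ae^0\|,\qquad\|e^k\|\lesssim\sqrt N\exp(-k/11)\|e^0\|.$$

*(c) Let $x^0=0$. For each $k\le cN^{1/8}$ there is a consistent $b\ne0$ for which GCG has $\|e^k\|\ge\frac12\|e^0\|$. For each $k\le cN^{1/16}$ there is a consistent $b\ne0$ for which KECG, with zero rows deleted, has $\|e^k\|\ge\frac12\|e^0\|$ in every order of the rows.*

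**Proof.** (a) For large $C_0$, the sampling error in Lemma 5 is at most $\frac12\|Df\|$. Then (14) and (16) give $\sigma_n^2\gtrsim m/N^3$ and $\sigma_1^2\lesssim m/N^2$. The entries of a row are at most $\sqrt2/N$ and their sum is at most $\sqrt2$, so $\rho^2\le2/N$.

(b) Take $\eta=1/n$ in Theorem 3. By (a), $\ell\rho^2/\sigma_n^2\lesssim1/\ln N$. Hence $\chi\le1.1$ for large $N$, and (11) gives the first estimate. The second follows from (a).

(c) Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the pixel functions. Poincaré's inequality and duality give $\|f-\Pi f\|_{-1}\lesssim\|f\|/N$. By interpolation, $\|f-\Pi f\|_{-1/2}\lesssim\|f\|/\sqrt N$. Together with Lemma 5, this yields
$$\|\mathcal ID\Pi-D\|\lesssim N^{-1/2}.$$
By (16), the nonzero singular values $s_i$ of $\mathcal ID\Pi$ are a common multiple of the $\sigma_i$. Put $s_*=N^{-1/4}$. By Lemma 6 and Weyl's inequality, every point of $[0,s_*]$ is within $O(N^{-1/2})$ of some $s_i\in(0,s_*]$.

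Let $P$ have degree at most $k$, with $P(0)=1$. The maximum of $|P(s^2)|$ on $[-s_*,s_*]$ is some $\Lambda\ge1$. By Markov's inequality, the derivative of $P(s^2)$ is bounded there by $4k^2\Lambda/s_*$. Consequently
$$\max_i|P(s_i^2)|\ge1-\zeta,\qquad\zeta=Ck^2N^{-1/4},$$
provided that $\zeta\le1/2$. This holds for $k\le cN^{1/8}$.

By the minimax theorem, there are weights $w_i\ge0$ with sum $1$ such that $\sum_iw_iP(s_i^2)^2\ge(1-\zeta)^2$ for all these polynomials. Let $x$ have the coordinates $\sqrt{w_i}$ in the right singular basis of $A$, and put $b=Ax$. Then
$$\|x\|=1,\qquad\operatorname{dist}(x,\mathcal K_k)\ge1-\zeta,\qquad\|P_{\mathcal K_k}x\|^2\le2\zeta.$$
This proves the assertion for GCG.

The vectors $z^j$ in (2) are the MINRES iterates for the positive definite system $A^TAz=A^Tb$. For such systems the Euclidean error of MINRES does not increase [4], so $\|x-z^j\|\le1$. For $j\le k$ it follows that
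$$\|z^j\|^2\le2\langle z^j,x\rangle\le2\sqrt{2\zeta}\,\|z^j\|.$$
By (2),
$$\|x^k\|\le2\sum_{j=1}^k\|z^j\|\le4k\sqrt{2\zeta}\lesssim k^2N^{-1/8}.$$
This is at most $1/2$ for $k\le cN^{1/16}$, and then $\|x^k-x\|\ge1/2$. ∎

**Remark 4** For a rate independent of $N$ it is enough to shuffle the sources. The block of one source has row sums $O(1)$ and column sums $O(q/N^2)$, so its squared spectral norm is $O(q/N^2)$. In the block version of Remark 3 we therefore have $\ell\rho^2/\sigma_n^2\lesssim N\ln N/p\lesssim1$. Part (a) also gives resolution independent rates for the independently sampled methods in section 2.

**Final remarks and future work.** After one shuffle, two averaged Kaczmarz sweeps give a regularized inverse of the normal matrix, up to an absolute constant, with high probability. CG turns this into an accelerated least squares solver that uses neither columns nor estimates of the singular values.

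We have made no numerical experiments and have not studied rounding errors. The constants in Theorem 2 and the exponents in Theorem 6(c) were not optimized. Since $C_0$ is not explicit, Theorem 6 makes no assertion about the particular dimensions tested in [14], whereas Theorems 1–4 apply to every nonzero matrix. Two questions remain: whether an inexpensive deterministic ordering can replace the shuffle, and whether it can remove the factor $\sqrt{\ln n}$.
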